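\documentclass[]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\sech}{\operatorname{sech}}

\begin{document}

\title{\itshape Nonzero Band-Limited Pulses of Finite Energy Are Regular\\
for Every Controllable Single-Input Quantum System on $\SU(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies controllable closed quantum systems on $\SU(n)$ with a drift and one input. A control is regular when the linearization along its trajectory is controllable. Lyapunov methods of gate generation need this property for their reference controls, and the theory of control landscapes takes it as a hypothesis. The main result is that \emph{every} nonzero band-limited pulse of finite energy is regular, on every time interval and for \emph{every} such system. The same is true of every real function built from complex constants by sums, products, exponentials and integrals, such as ramps, Gaussians and chirps, except for the finite trigonometric sums. Each of these sums is singular for some controllable system, while for a given system the nonconstant ones are regular away from explicit resonances. It follows that, on the space of all finite-energy pulses of a given bandwidth, gate fidelities and expectation values have no trap other than possibly the zero pulse. Regularity is deduced from a stronger property: a linear output of a norm-preserving bilinear system that vanishes under one such pulse vanishes under all inputs. Hence one noise-free record of a nontrivial expectation value determines the dimension and both Hamiltonians of a controllable system, up to an automorphism of $\su(n)$. A version for several inputs is proved for pulses built with real constants only.
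\end{abstract}

\section{Introduction}\label{intro}

Consider a closed quantum system with $n\geq2$ levels,
\begin{equation}\label{cqs}
\dot X(t)=-\iota\Big(H_0+\sum_{k=1}^m u_k(t)H_k\Big)X(t)
=\Big(S_0+\sum_{k=1}^m u_k(t)S_k\Big)X(t),\qquad X(0)=I,
\end{equation}
where $X\in\SU(n)$, $\iota^2=-1$, the Hamiltonians $H_k$ are Hermitian and traceless, and $S_k=-\iota H_k$. The system is \emph{controllable} when $S_0,\dots,S_m$ generate the Lie algebra $\su(n)$. The case of main interest here is $m=1$, the usual model of a system driven by one field.

\begin{definition}\label{dreg} (\emph{Regular control})
A control $u$ is \emph{regular} on $[0,T]$ if the end-point map $L^2([0,T],\RR^m)\ni u\mapsto X(T)\in\SU(n)$ has a surjective differential at $u$. Otherwise it is \emph{singular}.
\end{definition}

Regular controls are the starting point of the Return Method of Coron \cite{Cor92,Cor94}. Silveira, Pereira da Silva and Rouchon \cite{SPR14} generate quantum gates for driftless systems by tracking the trajectory of a regular control. They obtain one by drawing at random the amplitudes of sufficiently many harmonics. Regularity, under the name of local surjectivity, is also the hypothesis behind the claim that quantum control landscapes have no traps \cite{RHR04,WBD25}. It does not follow from controllability, even for analytic nonconstant controls \cite{WDHR09}. One would therefore like to recognize a regular control from its waveform alone, without knowing the Hamiltonians and without a random draw.

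This paper shows that this can be done for two large families of waveforms when $m=1$. The first consists of the nonzero band-limited pulses of finite energy. All of them are regular for all controllable systems, whatever their amplitude and bandwidth. Thus, on a Hilbert space of pulses whose restrictions are dense in $L^2[0,T]$, the end-point map is a submersion away from the origin. The second family consists of the real functions obtained from complex constants by sums, products, exponentials and integrals. Here the answer is a dichotomy: such a function is regular for all controllable systems if and only if it is not a finite trigonometric sum.

In both cases one proves more. These pulses are \emph{universal}: if two closed quantum systems give the same expectation value along one of them, then they do so along every input. This yields a uniqueness theorem for Hamiltonian identification from a single waveform.

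The proofs rest on three ingredients. First, the orthogonal projector onto the directions that a control $u$ makes observable is a rational function of $u$ and its derivatives. It also solves a norm-preserving linear equation driven by $u$. Second, when $u$ is band-limited, these two properties force the projector to be band-limited. Third, by the convolution theorem of Titchmarsh, multiplication by $u$ raises the highest frequency. The equation can absorb the excess only in finitely many undamped oscillations, and a decaying pulse cannot sustain them. For the second family, degrees in a tower of differential rings replace frequencies.

The results are qualitative. They give no explicit lower bound on the controllability Gramian and no bound on the sensitivity of identification to noise. The theorem on band-limited pulses is proved for one input only.

The existence and genericity of universal inputs go back to Sussmann \cite{Sus79} for observability, and to Sontag \cite{Son92} and Coron \cite{Cor94} for regularity. Sontag and Wang \cite{SW08} proved that a generic smooth input is universal for all analytic systems at once. These theorems do not decide whether a prescribed pulse is regular. For system \eqref{cqs}, Ho, Rabitz and Turinici \cite{HRT11} gave sufficient conditions for regularity in terms of way-points that the trajectory must visit. With one input, constant controls are always singular \cite{WDHR09}, and they may create second-order or true traps \cite{PT11,FS13}. The absence of traps was proved for the two-level Landau--Zener system in \cite{PI12}, and it is argued for almost all systems in \cite{RRW16}. The identifiability theorems of \cite{LMRT07,BY12} use the responses to all controls. For generic bilinear systems, a single rectangular pulse is not sufficient for identification, whereas a one-parameter family of them is \cite{SWM09}. The closest algebraic precedent is due to Mitschi and Singer \cite{MS96}. For each connected semisimple group they constructed special pairs $(A,B)$ such that $\dot Y=(A+tB)Y$ has that differential Galois group.

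Section~\ref{universal} defines universal inputs, and Sections~\ref{sband} and~\ref{sclosed} describe the two families. Section~\ref{sexamples} exhibits inputs that are not universal. The main results and their consequences are stated in Section~\ref{smain}, and the theorems are proved in Sections~\ref{pband}--\ref{pres}. Section~\ref{sconc} discusses what remains open. The appendices contain the classical results that are used and some auxiliary proofs.

\section{Universal Controls for Quantum Models}\label{universal}

Matrices are endowed with the real inner product $\langle A,B\rangle=\operatorname{Re}\Tr(A^\dag B)$ and the associated norm $\|\cdot\|$. By \cite{JS72}, a right-invariant system on a compact connected Lie group whose matrices generate the Lie algebra reaches every element of the group with a piecewise-constant control.

The end-point map of \eqref{cqs} is smooth, and its differential at $u$ sends $w$ to
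\[
X(T)\int_0^T\sum_{k=1}^m w_k(t)X(t)^\dag S_kX(t)\,dt .
\]
So $u$ is singular on $[0,T]$ if and only if some nonzero $Z\in\su(n)$ satisfies
\begin{equation}\label{sing}
\langle S_k,X(t)ZX(t)^\dag\rangle=0,\qquad t\in[0,T],\quad k=1,\dots,m.
\end{equation}
This is a statement about outputs of a \emph{conservative system}, by which one means a system
\begin{equation}\label{cons}
\dot x(t)=\Big(A_0+\sum_{k=1}^m u_k(t)A_k\Big)x(t),\qquad y(t)=\langle c,x(t)\rangle,
\end{equation}
where $x,c\in\RR^N$, the dimension $N$ is arbitrary, and the $A_k$ are real skew-symmetric matrices.

\begin{definition}\label{duni} (\emph{Universal input})
A real-analytic input $u:\RR\to\RR^m$ \emph{fails} on \eqref{cons} if there is an initial state $x(0)$ whose output vanishes for all $t\geq0$ under $u$, but not under some other locally bounded measurable input. The input is \emph{universal} if it fails on no conservative system.
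\end{definition}

By analyticity, an output that vanishes under $u$ on some interval vanishes on $\RR$.

\begin{proposition}\label{pfail}
Let \eqref{cqs} be controllable, and let $u$ be real-analytic on $\RR$ and singular on $[0,T]$. Then $u$ fails on the conservative system on $\su(n)$ given by $A_k=\ad S_k$ and $c=S_j$, for some $j\geq1$. In particular, universal inputs are regular.
\end{proposition}

\begin{proof}
Take $Z\neq0$ as in \eqref{sing}. The matrix $XZX^\dag$ is the state of this conservative system. If $u$ failed for no $j$, then \eqref{sing} would hold for all inputs and all times. By controllability, $Z$ would be orthogonal to $U^\dag S_jU$ for all $U\in\SU(n)$ and $j\geq1$. Some such $S_j$ is nonzero, and the adjoint representation is irreducible. Hence $Z=0$, a contradiction.
\end{proof}

\subsection{Band-Limited Controls}\label{sband}

The \emph{spectrum} of a bounded continuous function $f$ on $\RR$, scalar or vector valued, is the support of its distributional Fourier transform $\widehat f$. The convention is that $e^{\iota\omega t}$ has spectrum $\{\omega\}$. One calls $f$ \emph{band-limited} if it is bounded and its spectrum is compact. For $f\not\equiv0$, the largest point of the spectrum is denoted by $\sigma(f)$. The spectrum of a real function is symmetric, so that $\sigma(f)\geq0$, with equality only for constants.

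For $W>0$, the Paley--Wiener space $\PW_W$ is the Hilbert space of real $u\in L^2(\RR)$ with $\widehat u$ supported in $[-W,W]$. Its elements are the pulses of finite energy and bandwidth at most $W$. Since $\widehat u$ is integrable, they are bounded and tend to zero at infinity. A pulse acts on \eqref{cqs} through its restriction to $[0,T]$.

\subsection{Closed-Form Controls}\label{sclosed}

An entire function is called \emph{real} if it is real on $\RR$. Let $\mathcal E$ be the smallest ring of entire functions that contains the complex constants and that contains, together with $f$, the functions $e^f$ and $t\mapsto\int_0^tf$. Let $\mathcal E_0\subset\mathcal E$ be defined in the same way from the real constants. The ring $\mathcal E_0$ contains real polynomials, Gaussians and their derivatives, and the error function. The ring $\mathcal E$ also contains modulated pulses such as
\[
e^{-t^2}\cos(\omega t+\beta t^2),\qquad e^{-t}\sin\omega t,\qquad \cos(\omega t+\beta\sin t).
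\]
A \emph{trigonometric sum} is a finite sum $\sum_j c_je^{\iota\omega_jt}$ with $c_j\in\CC$ and \emph{frequencies} $\omega_j\in\RR$. These sums, constants included, form a subring $\mathcal T$ of $\mathcal E$.

\subsection{Two Examples}\label{sexamples}

The first example is a multi-frequency form of coherent population trapping \cite{Ari96}. Write a real trigonometric sum as
\[
u(t)=c+\sum_{\omega\in\Sigma}\ell_\omega e^{\iota\omega t},
\]
where $\Sigma=-\Sigma$ is finite, possibly empty, and $0\notin\Sigma$. Take $n=|\Sigma|+2$ and an orthonormal basis $g$, $h$, $(f_\omega)_{\omega\in\Sigma}$ of $\CC^n$. Put
\begin{equation}\label{dark}
H_1=hg^\dag+gh^\dag,\qquad
H_*=hh^\dag+\sum_{\omega\in\Sigma}\big(hf_\omega^\dag+f_\omega h^\dag-\omega f_\omega f_\omega^\dag\big),
\end{equation}
and let $H_0$ be the traceless part of $H_*-cH_1$.

\begin{proposition}\label{pdark}
This system is controllable, and $u$ is singular for it on every $[0,T]$.
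\end{proposition}

\begin{proof}
Controllability is checked in Appendix~\ref{acontr}. The vector $\psi(t)=g-\sum_\omega\ell_\omega e^{\iota\omega t}f_\omega$ satisfies
\[
\big(H_*+(u-c)H_1\big)\psi=(u-c)h-\sum_\omega\ell_\omega e^{\iota\omega t}(h-\omega f_\omega)
=\sum_\omega\omega\ell_\omega e^{\iota\omega t}f_\omega=\iota\dot\psi .
\]
So $X(t)\psi(0)$ equals $\psi(t)$ up to a phase. Moreover $\psi^\dag H_1\psi\equiv0$. Hence \eqref{sing} holds when $Z$ is the traceless part of $\iota\psi(0)\psi(0)^\dag$.
\end{proof}

The second example is the pulse $u(t)=\sech t$. Under this input the conservative system
\[
\dot x_1=x_3-ux_2,\qquad \dot x_2=ux_1,\qquad \dot x_3=-x_1+ux_4,\qquad \dot x_4=-ux_3,\qquad y=x_3,
\]
has the solution $(\sech t,\tanh t,0,1)$. Under the zero input, the same initial state gives $y=-\sin t$. So $\sech t$ is not universal. In the theorems below one therefore cannot replace band limitation by exponential decay of the Fourier transform, nor add division to the operations that define $\mathcal E$.

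\subsection{Main Results}\label{smain}

\begin{theorem}\label{tband} (Band-Limited Controls)
Let $m=1$. Every nonconstant real band-limited function that has a limit as $t\to+\infty$ is universal. In particular, every nonzero element of $\PW_W$ is universal, for every $W>0$.
\end{theorem}

For closed-form controls the classification is complete:

\begin{theorem}\label{tclosed} (Closed-Form Controls)
Let $m=1$. A real function in $\mathcal E$ is universal if and only if it is not a trigonometric sum.
\end{theorem}

\begin{theorem}\label{tmulti} (Several Inputs)
Let $u_1,\dots,u_m\in\mathcal E_0$. The input $(u_1,\dots,u_m)$ is universal if and only if $1,u_1,\dots,u_m$ are linearly independent over $\RR$.
\end{theorem}

For a fixed system, the remaining band-limited controls can be singular only under strong restrictions:

\begin{theorem}\label{tres} (Resonances)
Let $m=1$, let \eqref{cqs} be controllable, and let $\Delta$ be the difference between the extreme eigenvalues of $H_0$. There is a finite set $\Gamma\subset(0,2\Delta]$, depending only on $H_0$ and $H_1$, with the following property. If a nonconstant real band-limited control $u$ is singular on some $[0,T]$, then $\sigma(u)\leq2\Delta$. If moreover $u$ is a trigonometric sum, then some integer combination of its frequencies belongs to $\Gamma$.
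\end{theorem}

\begin{remark}
The set $\Gamma$ is given explicitly in Section~\ref{pres}. For almost every choice of finitely many frequencies, no integer combination lies in $\Gamma$. Then \emph{all} nonconstant sums with these frequencies are regular. This covers the randomized Fourier sums of \cite{CCM11}. Likewise, if $T$ is outside a discrete set, then all nonzero sums $\sum_{\ell=1}^Ma_\ell\sin(2\pi\ell t/T)$ are regular for the given system.
\end{remark}

Only a short piece of the waveform matters:

\begin{corollary}\label{creg}
Let \eqref{cqs} be controllable. A control is regular on $[0,T]$ as soon as it coincides, on some subinterval of positive length, with one of the universal inputs of Theorems~\ref{tband}--\ref{tmulti}. In particular, for $m=1$, every nonconstant continuous piecewise-polynomial control is regular.
\end{corollary}

\begin{proof}
By \eqref{sing}, the restriction of a singular control to a subinterval is singular after a shift of the time origin. The families in the theorems are invariant under shifts. Now apply Proposition~\ref{pfail}.
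\end{proof}

The next result concerns control landscapes.

\begin{corollary}\label{cland} (Absence of Traps)
Let $m=1$, let \eqref{cqs} be controllable, and fix $T,W>0$. For a smooth function $F:\SU(n)\to\RR$, define $J(u)=F(X(T))$ on $\PW_W$.
\begin{itemize}
\item[(a)] The end-point map is a submersion on $\PW_W\setminus\{0\}$. A nonzero $u$ is a critical point, or a local maximizer, of $J$ if and only if $X(T)$ is one for $F$.
\item[(b)] Let $F(U)=|\Tr(X_{goal}^\dag U)|^2$ with $X_{goal}$ unitary, or $F(U)=\Tr(OU\rho U^\dag)$ with $O,\rho$ Hermitian. Then every nonzero local maximizer of $J$ attains the maximum of $F$ over $\SU(n)$.
\item[(c)] Let $u^j$ be a bounded sequence in $\PW_W$ with $dJ(u^j)\to0$ and $\liminf J(u^j)>J(0)$. Then every cluster point of the corresponding end-points is a critical point of $F$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) If $w\in L^2[0,T]$ is orthogonal to all restrictions of elements of $\PW_W$, then the entire function $\widehat w$ vanishes on $[-W,W]$, and so $w=0$. These restrictions are therefore dense. A continuous linear map onto a finite-dimensional space remains onto when restricted to a dense subspace. So Corollary~\ref{creg} gives the first claim. The second follows from the chain rule and the openness of submersions.

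(b) It remains to recall why the local maxima of $F$ are global. The first function ignores global phases, so a local maximizer $U$ on $\SU(n)$ is also one on $\mathrm U(n)$. Adjust its phase so that $\Tr(X_{goal}^\dag U)\geq0$. It is then a local maximizer of $\operatorname{Re}\Tr(X_{goal}^\dag U)$. Varying each eigenphase of $X_{goal}^\dag U$ separately gives $U=X_{goal}$. For the second function, $O$ and $U\rho U^\dag$ commute at a critical point and have a common eigenbasis. If their eigenvalues on two basis vectors are oppositely ordered, a small rotation in that plane increases $F$. So the eigenvalues are similarly ordered at every local maximizer, and this determines the value of $F$.

(c) Bounded subsets of $\PW_W$ are uniformly bounded and equicontinuous. Hence any subsequence has a further subsequence that converges weakly in $\PW_W$, and uniformly on $[0,T]$, to some $u$. Then $dJ(u)=0$ and $J(u)>J(0)$. So $u\neq0$, and (a) applies.
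\end{proof}

The following result uses the full strength of universality. Primes refer to a second system of the form \eqref{cqs}, with the same number of inputs and any dimension $n'$.

\begin{corollary}\label{cid} (Identification from One Pulse)
Let $\rho,\rho'$ be density matrices and $O,O'$ Hermitian observables. Suppose that, under one universal input,
\begin{equation}\label{equal}
\Tr\big(OX(t)\rho X(t)^\dag\big)=\Tr\big(O'X'(t)\rho'X'(t)^\dag\big)
\end{equation}
on some time interval of positive length. Then \eqref{equal} holds for all inputs and all $t\geq0$. Suppose in addition that both systems are controllable and that neither $\rho$ nor $O$ is a multiple of $I$. Then $n=n'$, and there is a unitary $V$ such that either $H_k'=VH_kV^\dag$ for all $k$, or $H_k'=-V\overline{H_k}V^\dag$ for all $k$.
\end{corollary}

\begin{proof}
The pair $(X\rho X^\dag,X'\rho'X'^\dag)$ is the state of a conservative system, and the difference of the two sides of \eqref{equal} is a linear output. This proves the first claim.

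The Lie algebra $\mathfrak k$ generated by the pairs $(S_k,S_k')$ projects onto both simple factors of $\su(n)\oplus\su(n')$. Its intersection with each factor is thus an ideal of that factor. So $\mathfrak k$ is either the whole sum or the graph of an isomorphism. In the first case every pair $(U,U')$ is reachable, and \eqref{equal} shows that $\Tr(OU\rho U^\dag)$ does not depend on $U$. By irreducibility of the adjoint representation, $\rho$ or $O$ is then scalar, which is excluded. In the second case $n=n'$, and every automorphism of $\su(n)$ has the form $S\mapsto VSV^\dag$ or $S\mapsto V\overline SV^\dag$.
\end{proof}

Finally, these pulses can serve as references for the tracking method of \cite{SPR14,SPR16}, with no random choice and no rank test.

\begin{corollary}\label{ctrack} (Gate Generation)
Let $m=1$ and let \eqref{cqs} be controllable. Let $\overline u$ be a piecewise-continuous $T$-periodic control that satisfies the hypothesis of Corollary~\ref{creg}, and fix positive feedback gains. There is $\kappa<1$ such that, for every $X_{goal}\in\mathrm U(n)$ and every integer $p\geq1$, the tracking law \eqref{feedback} around $\overline u$ gives
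\[
\min_{\phi\in\RR}\big\|X(pT)-e^{\iota\phi}X_{goal}\big\|\leq2n^{3/2}\kappa^p .
\]
\end{corollary}

\begin{proof}
The law and the argument are given in Appendix~\ref{atrack}.
\end{proof}

\subsection{Proof of the Band-Limited Result}\label{pband}

All inputs considered from now on are real entire functions. Let $\RR\langle u\rangle$ be the field of meromorphic functions generated over $\RR$ by the $u_k$ and their derivatives. The first lemma is used in the proofs of all four theorems.

\begin{lemma}\label{lproj}
Suppose that $u$ fails on \eqref{cons}. Let $L_k=[A_k,\cdot\,]$, which is a skew-symmetric operator on the space of real $N\times N$ matrices. Then the equation
\begin{equation}\label{lift}
\dot v=\Big(L_0+\sum_{k=1}^mu_kL_k\Big)v
\end{equation}
has a solution with entries in $\RR\langle u\rangle$ such that $L_kv\not\equiv0$ for some $k\geq1$. This solution is real and entire, and $\|v\|$ is constant on $\RR$.
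\end{lemma}

\begin{proof}
Put $A(t)=A_0+\sum_ku_k(t)A_k$, and let $\Phi(t)$ be the orthogonal fundamental matrix with $\Phi(0)=I$. Let $\mathcal N$ be the space of initial states whose output under $u$ is zero. Then $\mathcal N^\perp$ is the span of the values of $\Phi(t)^\top c$. As in the usual observability test for time-varying systems \cite{SM67}, define
\[
c_0=c,\qquad c_{j+1}=\dot c_j-A(t)c_j .
\]
The entries of $c_j$ lie in $\RR\langle u\rangle$, and the $j$-th derivative of $\Phi^\top c$ is $\Phi^\top c_j$. The derivatives of an analytic curve at any point span the same space as its values. Hence the vectors $c_j(t)$, $j\geq0$, span $\Phi(t)\mathcal N^\perp$ for each real $t$.

Let $P(t)=\Phi(t)P(0)\Phi(t)^\top$ be the orthogonal projector onto this space. It solves \eqref{lift}, so it is entire and has constant norm on $\RR$. Let the columns of $C(t)$ be some of the $c_j(t)$, chosen to form a basis of $\mathcal N^\perp$ at $t=0$. For small real $t$ one has
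\[
P=C(C^\top C)^{-1}C^\top .
\]
By the identity theorem, the entries of $P$ belong to $\RR\langle u\rangle$.

Assume that $[A_k,P(t)]\equiv0$ for all $k\geq1$. Then the same function $P(t)$ solves \eqref{lift} for every other input $w$. So $P(t)\Phi_w(t)=\Phi_w(t)P(0)$, where $\Phi_w$ is the fundamental matrix under $w$. Since $P(t)c=c$, every $x\in\mathcal N$ satisfies
\[
\langle c,\Phi_w(t)x\rangle=\langle c,P(t)\Phi_w(t)x\rangle=\langle c,\Phi_w(t)P(0)x\rangle=0 .
\]
This contradicts the failure of $u$. Thus $v=P$ has the required properties.
\end{proof}

For $m=1$, let $\Pi$ be the orthogonal projector onto $\ker L_1$. Since $L_1$ is skew-symmetric, $\Pi L_1=0$. The operator $\Pi L_0\Pi$ is skew-symmetric as well. It is the generator of the Zeno dynamics \cite{FP02} associated with a strong field.

\begin{lemma}\label{ltop}
Let $m=1$ and let $u$ be real, nonconstant and band-limited. Let $L_0,L_1$ be real skew-symmetric operators, and let $v$ be a solution of \eqref{lift} with entries in $\RR\langle u\rangle$ and $L_1v\not\equiv0$. Then $v$ is band-limited. The number
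\[
\lambda=\sigma(u)+\sigma(L_1v)\geq\sigma(u)>0
\]
is an isolated point of the spectrum of $uL_1v$, and $\iota\lambda$ is an eigenvalue of $\Pi L_0\Pi$.
\end{lemma}

\begin{proof}
The facts used here are collected in Theorem~\ref{tclassical} of Appendix~\ref{aentire}. By part (a) of that theorem, $u$ is entire of exponential type, and hence so are all polynomials in $u$ and its derivatives. Each entry of $v$ is entire and is a quotient of two such polynomials. By part (b) it has exponential type. It is bounded on $\RR$ because $\|v\|$ is constant. So $v$ is band-limited, by part (a) again.

Put $\tau=\sigma(L_1v)$, which is nonnegative because $L_1v$ is real. The operator $L_1$ is invertible on $(\ker L_1)^\perp$, so $v-\Pi v$ is the image of $L_1v$ under a constant matrix. Hence $\widehat v=\Pi\widehat v$ on $(\tau,\infty)$. The Fourier transform of \eqref{lift} reads
\begin{equation}\label{fourier}
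\widehat{uL_1v}=(\iota\xi-L_0)\widehat v .
\end{equation}
Applying $\Pi$ annihilates the left side, and gives
\[
(\iota\xi-\Pi L_0\Pi)\widehat v=0\qquad\text{on }(\tau,\infty).
\]
The matrix on the left has a smooth inverse outside the finite set $\Xi$ of those $\xi$ for which $\iota\xi$ is an eigenvalue of $\Pi L_0\Pi$. So the part of the spectrum of $v$ in $(\tau,\infty)$ is contained in $\Xi$. By \eqref{fourier}, the same is true of the spectrum of $uL_1v$.

On the other hand, some entry $f$ of $L_1v$ has $\sigma(f)=\tau$. Part (c) gives $\sigma(uf)=\sigma(u)+\tau=\lambda>\tau$. So $\lambda$ lies in the spectrum of $uL_1v$. It is therefore an isolated point of that spectrum, and it belongs to $\Xi$.
\end{proof}

\begin{proof} (\emph{of Theorem~\ref{tband}})
Suppose that $u$ fails on some conservative system, and take $v$ from Lemma~\ref{lproj}. Let $u_\infty$ be the limit of $u$. Replacing $u$ by $u-u_\infty$ and $L_0$ by $L_0+u_\infty L_1$ changes neither \eqref{lift} nor $\RR\langle u\rangle$. So one may assume $u_\infty=0$. Then $z=uL_1v$ is bounded and tends to zero as $t\to+\infty$.

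By Lemma~\ref{ltop}, the spectrum of $z$ has an isolated point $\lambda$. Choose a Schwartz function $\chi$ such that $\widehat\chi=1$ near $\lambda$ and the support of $\widehat\chi$ contains no other point of this spectrum. The convolution $\chi*z$ is bounded and has spectrum $\{\lambda\}$. By Theorem~\ref{tclassical}(d), it equals $e^{\iota\lambda t}z_0$ with $z_0\neq0$. But dominated convergence gives $(\chi*z)(t)\to0$ as $t\to+\infty$, a contradiction.
\end{proof}

\subsection{Proof of the Closed-Form Results}\label{pclosed}

A \emph{tower} over $R_0=\mathcal T$ or $R_0=\CC$ is a chain $R_0\subset R_1\subset\dots\subset R_s$ of rings of entire functions built as follows. For each $j\geq1$ there is a real $f_j\in R_{j-1}$ such that one of the following holds:
\begin{itemize}
\item[(i)] $\theta_j=\int_0^tf_j$ and $R_j=R_{j-1}[\theta_j]$;
\item[(ii)] $\theta_j=e^{f_j}$ and $R_j=R_{j-1}[\theta_j,\theta_j^{-1}]$;
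\item[(iii)] $\theta_j=e^{\iota f_j}$ and $R_j=R_{j-1}[\theta_j,\theta_j^{-1}]$.
\end{itemize}
It is also required that $\theta_j$ be transcendental over the fraction field of $R_{j-1}$. Thus each element of $R_j$ has a unique finite expansion in powers of $\theta_j$ with coefficients in $R_{j-1}$. Every $R_j$ is closed under differentiation and under the conjugation $f^*(t)=\overline{f(\bar t)}$. The next lemma adapts standard arguments of differential algebra \cite{Bro05,vdPS03}. Its proof is in Appendix~\ref{atower}.

\begin{lemma}\label{ltower}
\begin{itemize}
\item[(a)] Let $R$ be a ring in a tower, and let a matrix $M$ and a vector $b$ have entries in $R$. Every solution of $\dot v=Mv+b$ with entries in the fraction field of $R$ has its entries in $R$.
\item[(b)] Every finite subset of $\mathcal E$ is contained in the last ring of a tower over $\mathcal T$. Every finite subset of $\mathcal E_0$ is contained in the last ring of a tower over $\CC$ without steps of type (iii).
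\end{itemize}
\end{lemma}

Conservation of the norm excludes any dependence on a real generator:

\begin{lemma}\label{lsquares}
Let the step from $R_{j-1}$ to $R_j$ be of type (i) or (ii). If a real vector $v$ with entries in $R_j$ has constant norm on $\RR$, then its entries lie in $R_{j-1}$.
\end{lemma}

\begin{proof}
Write $v=\sum_qv_q\theta_j^q$. Since $v$ and $\theta_j$ are real, uniqueness of the expansion shows that each $v_q$ is real. Suppose that a nonzero index occurs. Then either the largest or the smallest index $q$ with $v_q\not\equiv0$ is nonzero. The coefficient of $\theta_j^{2q}$ in the constant $v^\top v$ is $v_q^\top v_q$. This sum of squares of real functions must vanish, so $v_q\equiv0$, a contradiction.
\end{proof}

\begin{proof} (\emph{of Theorem~\ref{tclosed}})
Trigonometric sums are not universal, by Propositions~\ref{pfail} and~\ref{pdark}. Now let $u\in\mathcal E\setminus\mathcal T$ be real. By Lemma~\ref{ltower}(b), there is a tower over $\mathcal T$ with $u\in R_s\setminus R_{s-1}$ for some $s\geq1$. Suppose that $u$ is not universal, and take $v$ from Lemma~\ref{lproj}. By Lemma~\ref{ltower}(a), its entries lie in $R_s$. With $\theta=\theta_s$, write
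\[
u=\sum_pa_p\theta^p,\qquad v=\sum_qv_q\theta^q .
\]

One first shows that $v=v_0$. For a step of type (i) or (ii), this is Lemma~\ref{lsquares}. For type (iii) one has $\theta^*=\theta^{-1}$, so $a_{-p}=a_p^*$ and $v_{-q}=v_q^*$. Hence the largest index $p$ occurring in $u$ is positive. If $v\neq v_0$, the largest index $q$ occurring in $v$ is positive too. Differentiation maps each $R_{s-1}\theta^r$ into itself. Therefore the coefficient of $\theta^{p+q}$ in \eqref{lift} gives $a_pL_1v_q=0$, and $w=v_q\theta^q$ satisfies $\Pi w=w$. Next, \eqref{lift} implies $\Pi\dot v=\Pi L_0v$. The part of degree $q$ of this identity is
\[
\dot w=\Pi L_0\Pi\,w .
\]
Since $\Pi L_0\Pi$ is constant, real and skew-symmetric, the entries of $w$ belong to $\mathcal T\subset R_{s-1}$. As $q>0$ and $v_q\not\equiv0$, this contradicts the uniqueness of the expansion.

So $v=v_0$, and $uL_1v=\dot v-L_0v$ has entries in $R_{s-1}$. There is an index $p\neq0$ with $a_p\not\equiv0$, and the coefficient of $\theta^p$ gives $a_pL_1v=0$. Hence $L_1v\equiv0$, contrary to Lemma~\ref{lproj}.
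\end{proof}

\begin{proof} (\emph{of Theorem~\ref{tmulti}})
Suppose that $u$ is not universal, and take $v$ from Lemma~\ref{lproj}. By Lemma~\ref{ltower}, the $u_k$ and the entries of $v$ lie in a tower over $\CC$ without steps of type (iii). Repeated use of Lemma~\ref{lsquares} shows that $v$ is constant. Then $L_0v+\sum_ku_kL_kv=0$, where $L_kv\neq0$ for some $k\geq1$. A suitable entry of this identity is a nontrivial linear relation among $1,u_1,\dots,u_m$.

Conversely, let $\alpha_0+\sum_k\alpha_ku_k=0$ be a nontrivial relation. Take $N=2$, let $A_k$ be $\alpha_k$ times the generator of plane rotations, and choose $x(0)=(1,0)$ and $c=(0,1)$. The output under an input $w$ is $\sin\int_0^t(\alpha_0+\sum_k\alpha_kw_k)$. It vanishes for $w=u$ but not for all $w$.
\end{proof}

\subsection{Proof of the Resonance Result}\label{pres}

Let $A_k=\ad S_k$ on $\su(n)$, and define $L_k$ and $\Pi$ as in Section~\ref{pband}. Put
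\[
\Gamma=\{\lambda>0\;|\;\iota\lambda\text{ is an eigenvalue of }\Pi L_0\Pi\}.
\]
The operator norm of $A_0$ is $\Delta$, so that of $L_0$ is at most $2\Delta$. Hence $\Gamma\subset(0,2\Delta]$.

\begin{proof} (\emph{of Theorem~\ref{tres}})
By Proposition~\ref{pfail} and Lemma~\ref{lproj}, there is a solution $v$ to which Lemma~\ref{ltop} applies. So $\lambda=\sigma(u)+\sigma(L_1v)$ lies in $\Gamma$, and $\sigma(u)\leq\lambda\leq2\Delta$.

Now let $u$ be a trigonometric sum, and let $\Lambda$ be the additive group generated by its frequencies. Choose an entry $f$ of $L_1v$ with $\sigma(f)=\sigma(L_1v)$. Since $f\in\RR\langle u\rangle$, one has $ff_2=f_1$ for two nonzero trigonometric sums $f_1,f_2$ with frequencies in $\Lambda$. Theorem~\ref{tclassical}(c) gives $\sigma(f)=\sigma(f_1)-\sigma(f_2)\in\Lambda$. Since also $\sigma(u)\in\Lambda$, one concludes that $\lambda\in\Lambda\cap\Gamma$.
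\end{proof}

\section{Concluding Remarks}\label{sconc}

For a controllable closed quantum system with one input, regularity can often be read from the waveform. It holds for all nonzero band-limited pulses of finite energy, and for all real functions in $\mathcal E$ other than trigonometric sums. No assumption is made on the spectrum of the drift, the dimension, the amplitude or the duration. The same pulses serve as references for gate generation and as single waveforms for identification.

Corollary~\ref{cland} concerns the whole space $\PW_W$. A finite-dimensional parameterization or an amplitude bound may create further critical points. The corollary also does not assert that an optimization algorithm converges, since its iterates may be unbounded in $\PW_W$.

Three questions are left open. The first is whether trigonometric sums are the only real entire functions that are not universal. The second is which vectors of band-limited pulses are universal when $m\geq2$. The third is how well conditioned the Gramian of a given pulse is, which governs the rate $\kappa$ in Corollary~\ref{ctrack}.

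\appendix

\section{Classical Results on Band-Limited Functions}\label{aentire}

An entire function has \emph{exponential type} if $|f(z)|\leq Ce^{a|z|}$ for some constants $C$ and $a$. Such functions form a ring that is closed under differentiation.

\begin{theorem}\label{tclassical}
\begin{itemize}
\item[(a)] A bounded function on $\RR$ is band-limited if and only if it extends to an entire function of exponential type.
\item[(b)] If a quotient of two entire functions of exponential type is entire, then it has exponential type.
\item[(c)] If $f$ and $g$ are nonzero scalar band-limited functions, then $\sigma(fg)=\sigma(f)+\sigma(g)$.
\item[(d)] A bounded continuous function with spectrum $\{\lambda\}$ has the form $e^{\iota\lambda t}z_0$ with a constant $z_0\neq0$.
\end{itemize}
\end{theorem}

Part (a) combines the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{Hor90} with the Phragm\'en--Lindel\"of principle \cite[Chapter III]{Koo88}. Part (b) is a theorem of Lindel\"of \cite[Chapter III]{Koo88}. Part (c) is the convolution theorem of Titchmarsh for compactly supported distributions \cite[Theorem 4.3.3]{Hor90}. Part (d) follows from the structure of distributions supported at a point \cite[Theorem 2.3.4]{Hor90}, because a bounded polynomial is constant.

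\section{Controllability of the System in Proposition~\ref{pdark}}\label{acontr}

By \eqref{dark}, $H_*g=0$. Let $x\perp g$ be an eigenvector of $H_*$ with eigenvalue $E$, and let $x_h$ and $x_\omega$ be its coordinates. Then
\[
(E+\omega)x_\omega=x_h,\qquad (E-1)x_h=\sum_{\omega\in\Sigma}x_\omega .
\]
If $x_h=0$, the first equations leave at most one nonzero $x_\omega$, and the last equation then gives $x=0$. So $x_h\neq0$. Hence the eigenvalues $E_1,\dots,E_{n-1}$ of $H_*$ on $g^\perp$ are simple, and they satisfy
\[
E-\sum_{\omega\in\Sigma}\frac1{E+\omega}=1 .
\]
The left side is odd in $E$, because $\Sigma=-\Sigma$. Therefore the numbers $E_j^2$ are nonzero and distinct.

Choose unit eigenvectors $x^j$ with $\beta_j=x^j_h>0$. Then
\[
H_1=\sum_j\beta_jB_j,\qquad B_j=x^jg^\dag+g(x^j)^\dag,\qquad [H_*,[H_*,B_j]]=E_j^2B_j .
\]
By polynomial interpolation, the Lie algebra generated by $S_0$ and $S_1$ contains each $\iota B_j$. It also contains the bracket of $\iota B_j$ with $\iota H_*$, which is a nonzero multiple of $x^jg^\dag-g(x^j)^\dag$. These matrices and their mutual brackets span $\su(n)$.

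\section{Proof of Lemma~\ref{ltower}}\label{atower}

(a) Call a ring of functions \emph{simple} if it is closed under differentiation and its only nonzero ideal closed under differentiation is the whole ring. One first shows that all rings of a tower are simple. This is clear for $\CC$. In $\mathcal T$, a differential operator with constant coefficients reduces any nonzero sum to a single exponential, which is a unit.

Let $R_{j-1}$ be simple, with fraction field $K$, and put $\theta=\theta_j$. Let $\mathcal I\neq0$ be an ideal of $R_j$ closed under differentiation. Then $K\mathcal I$ is an ideal of $K[\theta]$, or of $K[\theta,\theta^{-1}]$, closed under differentiation. It is generated by a monic polynomial $Q$ in $\theta$, of some degree $d$. In cases (ii) and (iii) one may take $Q$ with a nonzero constant term.

In case (i), $\dot Q$ is divisible by $Q$ and has smaller degree, so the function $Q$ is constant. In the other cases put $\eta=\dot\theta/\theta\in R_{j-1}$. Then $\dot Q-d\eta Q$ is a polynomial of smaller degree divisible by $Q$, so the function $Q\theta^{-d}$ is constant. In all cases the transcendence of $\theta$ forces $d=0$. Clearing denominators gives $\mathcal I\cap R_{j-1}\neq0$. Since $R_{j-1}$ is simple, $1\in\mathcal I$.

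Now let $v$ be as in the statement. The elements $r\in R$ for which $rv$ has entries in $R$ form a nonzero ideal. This ideal is closed under differentiation, because
\[
\dot rv=\tfrac{d}{dt}(rv)-M(rv)-rb .
\]
Hence it contains $1$.

(b) A finite subset of $\mathcal E$ is obtained from constants in finitely many operations. Each element of a ring in a tower has the form $f+\iota\tilde f$ with $f,\tilde f$ real elements of that ring. So it suffices to prove the following. Given a tower, a real $f\in R_s$, and one of the functions $\theta=\int_0^tf$, $e^f$, $e^{\iota f}$, there is a tower whose last ring contains $R_s$ and $\theta$.

Let $K$ be the fraction field of $R_s$. If $\theta$ is transcendental over $K$, append it to the tower. Otherwise let
\[
\theta^d+b_{d-1}\theta^{d-1}+\dots+b_0=0
\]
be its minimal equation over $K$. If $\dot\theta=f$, differentiation and minimality give $d\cdot f+\dot b_{d-1}=0$. So $\theta\in K$, and $\theta\in R_s$ by (a).

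If $\dot\theta=\eta\theta$, with $\eta=\dot f$ or $\eta=\iota\dot f$, differentiate the minimal equation and subtract $d\eta$ times that equation. Minimality gives $\dot b_0=d\eta b_0$. Since $b_0\neq0$, the function $\theta^d$ is a constant multiple of $b_0$ and lies in $K$. By (a), both $\theta^d$ and $\theta^{-d}$ lie in $R_s$. Comparing extreme degrees at each step, and extreme frequencies in $\mathcal T$, one finds that every unit of $R_s$ is a monomial. Thus
\[
\theta^d=\alpha\,e^{\iota\omega t}\prod_j\theta_j^{k_j},\qquad \alpha\in\CC\setminus\{0\},\quad\omega\in\RR,
\]
where the $k_j$ are integers and the product runs over the steps of types (ii) and (iii). In these steps replace $f_j$ by $f_j/d$. Each new ring contains the old one and is algebraic over it, so the new chain is again a tower. Its last ring contains a $d$-th root of $\theta^d$, and hence contains $\theta$.

For $\mathcal E_0$ the same argument applies with $R_0=\CC$ and $\omega=0$, and no step of type (iii) is ever introduced. \qed

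\section{Proof of Corollary~\ref{ctrack}}\label{atrack}

The Lyapunov function and the feedback are those of \cite{SPR14}, and the right translation of the reference follows \cite{SPR16}. Add a fictitious input $u_2$ with $S_2=-\iota I$. It changes $X$ only by a global phase. Let $\overline A(t)=S_0+\overline u(t)S_1$, and let $\Psi$ solve $\dot\Psi=\overline A\Psi$ with $\Psi(0)=I$. Put
\[
\overline X(t)=e^{\iota\phi}\Psi(t)\Psi(pT)^\dag X_{goal},\qquad Y=X\overline X^\dag .
\]
Choose $\phi$ so that all eigenvalues of $Y(0)$ are at angular distance at least $\pi/n$ from $-1$. For a unitary $Y$ with eigenvalues $e^{\iota\vartheta_j}\neq-1$, define
\[
\mathcal V(Y)=\sum_j\tan^2(\vartheta_j/2),\qquad Z(Y)=Y(Y-I)(Y+I)^{-3}.
\]
The matrix $Z(Y)$ is skew-Hermitian and vanishes only at $Y=I$. With gains $\gamma_1,\gamma_2>0$, the tracking law is
\begin{equation}\label{feedback}
u_1=\overline u+\widetilde u_1,\qquad u_2=\widetilde u_2,\qquad \widetilde u_k=\gamma_k\Tr\big(Z(Y)S_k\big).
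\end{equation}
Since $\mathcal V$ is invariant under conjugation, one obtains
\[
\dot Y=[\overline A(t),Y]+\sum_{k=1}^2\widetilde u_kS_kY,\qquad \dot{\mathcal V}=-4\sum_{k=1}^2\widetilde u_k^2/\gamma_k .
\]
This $T$-periodic system depends neither on $p$ nor on $X_{goal}$. It leaves invariant the compact set $\mathcal K=\{\mathcal V\leq n\cot^2(\pi/2n)\}$, which contains $Y(0)$.

Suppose that $\mathcal V(Y(T))=\mathcal V(Y(0))$. Then $\widetilde u_k\equiv0$ on $[0,T]$, and $Z(Y(t))=\Psi(t)Z(Y(0))\Psi(t)^\dag$ is traceless and orthogonal to $S_1$. Since $\overline u$ is regular, \eqref{sing} gives $Y(0)=I$.

The linearization at $Y=I$ is $\dot y=[\overline A,y]-\frac18\sum_k\gamma_k\langle S_k,y\rangle S_k$ on $\mathfrak u(n)$. By the same argument, its period map strictly decreases the norm of every nonzero $y$. Also $\mathcal V(e^y)=\|y\|^2/4+O(\|y\|^4)$. Thus the ratio $\mathcal V(Y(T))/\mathcal V(Y(0))$ is continuous and less than $1$ on $\mathcal K\setminus\{I\}$, and its upper limit at $I$ is less than $1$. It is therefore bounded by some $\kappa^2<1$. Finally,
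\[
\|X(pT)-e^{\iota\phi}X_{goal}\|^2=\|Y(pT)-I\|^2\leq4\mathcal V(Y(pT))\leq4n^3\kappa^{2p}. \eqno\square
\]

\begin{thebibliography}{99}

\bibitem{Ari96} E. Arimondo. Coherent population trapping in laser spectroscopy. \emph{Progress in Optics}, 35:257--354, 1996.

\bibitem{Bro05} M. Bronstein. \emph{Symbolic Integration I: Transcendental Functions}. Springer, 2nd edition, 2005.

\bibitem{BY12} D. Burgarth and K. Yuasa. Quantum system identification. \emph{Phys. Rev. Lett.}, 108:080502, 2012. arXiv:1104.0583.

\bibitem{CCM11} T. Caneva, T. Calarco, and S. Montangero. Chopped random-basis quantum optimization. \emph{Phys. Rev. A}, 84:022326, 2011.

\bibitem{Cor92} J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. \emph{Math. Control Signals Systems}, 5:295--312, 1992.

\bibitem{Cor94} J.-M. Coron. Linearized control systems and applications to smooth stabilization. \emph{SIAM J. Control Optim.}, 32:358--386, 1994.

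\bibitem{FP02} P. Facchi and S. Pascazio. Quantum Zeno subspaces. \emph{Phys. Rev. Lett.}, 89:080401, 2002.

\bibitem{FS13} P. de Fouquieres and S. G. Schirmer. A closer look at quantum control landscapes and their implication for control optimization. \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.}, 16:1350021, 2013.

\bibitem{HRT11} T.-S. Ho, H. Rabitz, and G. Turinici. Critical points of the optimal quantum control landscape: a propagator approach. arXiv:1110.1759, 2011.

\bibitem{Hor90} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 2nd edition, 1990.

\bibitem{JS72} V. Jurdjevic and H. J. Sussmann. Control systems on Lie groups. \emph{J. Differential Equations}, 12:313--329, 1972.

\bibitem{Koo88} P. Koosis. \emph{The Logarithmic Integral I}. Cambridge University Press, 1988.

\bibitem{LMRT07} C. Le Bris, M. Mirrahimi, H. Rabitz, and G. Turinici. Hamiltonian identification for quantum systems: well-posedness and numerical approaches. \emph{ESAIM Control Optim. Calc. Var.}, 13:378--395, 2007.

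\bibitem{MS96} C. Mitschi and M. F. Singer. Connected linear groups as differential Galois groups. \emph{J. Algebra}, 184:333--361, 1996.

\bibitem{PI12} A. Pechen and N. Il'in. Trap-free manipulation in the Landau--Zener system. \emph{Phys. Rev. A}, 86:052117, 2012. arXiv:1304.1357.

\bibitem{PT11} A. N. Pechen and D. J. Tannor. Are there traps in quantum control landscapes? \emph{Phys. Rev. Lett.}, 106:120402, 2011.

\bibitem{vdPS03} M. van der Put and M. F. Singer. \emph{Galois Theory of Linear Differential Equations}. Springer, 2003.

\bibitem{RHR04} H. Rabitz, M. Hsieh, and C. Rosenthal. Quantum optimally controlled transition landscapes. \emph{Science}, 303:1998--2001, 2004.

\bibitem{RRW16} B. Russell, H. Rabitz, and R. Wu. Quantum control landscapes are almost always trap free. arXiv:1608.06198, 2016.

\bibitem{SPR14} H. B. Silveira, P. S. Pereira da Silva, and P. Rouchon. Quantum gate generation by $T$-sampling stabilization. \emph{Internat. J. Control}, 87:1227--1242, 2014.

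\bibitem{SPR16} H. B. Silveira, P. S. Pereira da Silva, and P. Rouchon. Quantum gate generation for systems with drift in $\mathrm U(n)$ using Lyapunov--LaSalle techniques. \emph{Internat. J. Control}, 89:2466--2481, 2016.

\bibitem{SM67} L. M. Silverman and H. E. Meadows. Controllability and observability in time-variable linear systems. \emph{SIAM J. Control}, 5:64--73, 1967.

\bibitem{Son92} E. D. Sontag. Universal nonsingular controls. \emph{Systems Control Lett.}, 19:221--224, 1992.

\bibitem{SW08} E. D. Sontag and Y. Wang. Uniformly universal inputs. In \emph{Analysis and Design of Nonlinear Control Systems}. Springer, 2008.

\bibitem{SWM09} E. D. Sontag, Y. Wang, and A. Megretski. Input classes for identifiability of bilinear systems. \emph{IEEE Trans. Automat. Control}, 54:195--207, 2009. arXiv:math/0610633.

\bibitem{Sus79} H. J. Sussmann. Single-input observability of continuous-time systems. \emph{Math. Systems Theory}, 12:371--393, 1979.

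\bibitem{WBD25} M. Wiedmann, D. Burgarth, G. Dirr, T. Schulte-Herbr\"uggen, E. Malvetti, and C. Arenz. On the convergence of the variational quantum eigensolver and quantum optimal control. arXiv:2509.05295, 2025.

\bibitem{WDHR09} R. Wu, J. Dominy, T.-S. Ho, and H. Rabitz. Singularities of quantum control landscapes. arXiv:0907.2354, 2009.

\end{thebibliography}

\end{document}
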